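# Random Cliques and the Hardness of Generating Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a uniformly random graph on $d$ vertices, and let $D$ be a database of $\mathrm{poly}(d)$ random cliques of $G$, each of size $x\log_2 d$. We show that privately generating synthetic data that match the two-way marginals of $D$, with small relative error, is essentially equivalent to finding one such clique from $G$ alone (Karp, 1976). For $x<1$ it can be done in polynomial time. For $1<x<2$, assume that slightly smaller cliques cannot be found by circuits of size $d^{O(\log^{1/3}d)}$. Then every efficient and accurate generator copies its input: 99% of its rows are near-duplicates of real rows. The hard distributions of Dwork et al. (STOC '09) and of Ullman and Vadhan (TCC '11) were built from digital signatures, whereas this one contains no cryptography and no encoding.

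The main tool is an unconditional reduction, which shows that random solutions to Karp's problem are of little help in finding another one.

## 1. Introduction

An organization that holds sensitive records would often like to publish artificial records with the same low-order statistics. Under standard assumptions, no efficient algorithm can do so privately for every database. But the databases known to cause failure were designed for that purpose. We ask whether the same failure occurs on data that nobody designed.

**Private Synthetic Data.** A database is a list of $n$ rows from $\{0,1\}^d$, one per person. An algorithm is *differentially private* [8] if changing one row barely changes the distribution of its output. It generates *synthetic data* if the output is again a list of rows. We want these rows to reproduce the *two-way marginals* of the database, that is, the joint frequencies of all pairs of attributes. The marginals themselves can be released efficiently by adding noise. Private synthetic data matching them can be generated in exponential time [2,3].

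**Previous Results on Hard Distributions.** Dwork et al. [9] observed that a database of signed messages cannot be imitated without forging a signature. Ullman and Vadhan [22] encoded each signed message as a probabilistically checkable proof, so that two-way marginals suffice to test its validity. They concluded that, if one-way functions exist, no efficient private generator achieves a certain constant additive error. Ghazi et al. [10] carried this hardness over to coresets.

Signatures also underlie the hardness results for learning to sample due to De, Diakonikolas and Servedio [7] and to Risteski and Vuong [21]. The latter construct Ising models on which efficient learners must either memorize or hallucinate.

In all of these results the data encode a cryptographic computation. Practitioners have pointed out that such results leave ordinary distributions untouched [17], and distributional assumptions have been proposed as a way around them [4].

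**Our Results.** Consider $d$ items, each pair of which is compatible with probability $1/2$. Each person picks a uniformly random set of $k=\lfloor x\log d\rfloor$ pairwise compatible items, where $0<x<2$ and logarithms are binary. In other words, the rows are random $k$-cliques of one random graph $G\sim G(d,1/2)$.

The largest clique of $G$ has about $2\log d$ vertices [5], and the greedy algorithm finds one with about $\log d$ [11]. Karp [15] asked whether an efficient algorithm can reach $z\log d$ for some constant $z>1$. Call a family of circuits *feasible* if it has size $d^{O(\log^{1/3}d)}$. This includes all polynomial-time algorithms. Since the rows are sparse, we measure the total error in the marginals relative to their total mass (Definition 2.2).

**Theorem 1.1.** *Let $1<z<x<2$, and assume that feasible circuits cannot find cliques of size $z\log d$ in $G(d,1/2)$. For every $\xi>0$ there is $c>0$ such that the following holds for every polynomial $n$ and every feasible generator, even one that is given $G$. With probability $1-o(1)$, either the output has relative error greater than $c/\log d$, or a $1-\xi$ fraction of its rows lie within Hamming distance $\xi k$ of real rows.*

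*In particular, for a suitable $c>0$, a feasible $(O(1),o(1/n))$-differentially private generator achieves relative error $c/\log d$ only with probability $o(1)$.*

The attack needs no decoder: it compares a person's record with the nearest synthetic row. If near-cliques are also hard to find, the theorem holds for *constant* relative error (Theorem 4.5). The assumption is necessary, because the converse holds as well.

**Theorem 1.2.** *Let $n$ be a sufficiently large polynomial. If $x<1$, a polynomial-time differentially private generator, given only the database, achieves relative error $o(1/\log d)$ with probability $1-o(1)$. For any $x<2$, if feasible circuits can find $k$-cliques in $G(d,1/2)$, then a feasible private generator achieves the same guarantee.*

Thus the value of $x$ at which private synthetic data become infeasible is, unconditionally, the value at which Karp's problem becomes infeasible (Corollary 5.4).

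Theorem 1.1 does not follow directly from its assumption, because the generator is handed many solutions to the supposedly hard problem. It may hold $d^{100}$ cliques of a graph that is described by fewer than $d^2$ bits. Our main technical result says that these solutions are of little use.

**Theorem 1.3.** *Fix $x<2$ and let $q\le x\log d$. Suppose that a feasible circuit receives $G\sim G(d,1/2)$ and $\mathrm{poly}(d)$ random $k$-cliques of $G$. Suppose that with probability $1/\mathrm{poly}(d)$ it finds a $q$-clique sharing $O(\log^{2/3}d)$ vertices with each of them. Then a feasible circuit finds a $q$-clique from $G$ alone, with probability $1-o(1)$.*

Our results do not subsume those of [22]. Our assumption implies the existence of one-way functions [14], and constant additive error is trivial to achieve for rows as sparse as ours. What we gain is a natural hard distribution, a matching converse, and literal copying. Our reduction is non-uniform and slightly superpolynomial. We do not know whether polynomial hardness of Karp's problem would suffice.

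**Techniques.** To solve a challenge graph $H$, we keep only its restriction to a small random vertex set $S$, and we choose all other edges ourselves. A random clique of the resulting graph has few vertices in $S$, so it can be read from a short precomputed list. With small but affordable probability, the *new* clique lies entirely inside $S$, and it is then a clique of $H$. An entropy argument shows that this probability is about the same for almost all $H$, so repetition succeeds.

This rules out cliques unrelated to the data. To rule out cliques assembled from pieces of the data, we guess the pieces and apply the same reduction inside their common neighborhood.

Several ingredients come from earlier work.

- Fixing everything outside a challenge and tabulating what remains is the method of Nisan and Wigderson [19]. Krajíček [16] used it to tabulate witnesses.
- Lemma 3.4 is a monotone form of the decision list compression of Lovett, Wu and Zhang [18].
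- Hirahara and Shimizu [12] use random induced subgraphs to amplify the hardness of planted clique.
- Our comparisons between planted and random cliques follow [1,14].

## 2. Preliminaries

Throughout, $L=\log d$ and $\Lambda=L^{4/3}$, so feasible circuits are those of size $2^{O(\Lambda)}$. Circuits may be randomized, and $d$ is always sufficiently large. Distances between distributions are in total variation.

### 2.1. *Sanitizers*

We identify rows with subsets of $[d]$. A *sanitizer* $\mathcal A$ maps a database $D=(I_1,\dots,I_n)$ to a nonempty list of rows $\widehat D$.

**Definition 2.1.** *(Differential Privacy)* [8] $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[\mathcal A(D)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(D')\in\mathcal E]+\delta$$
for all events $\mathcal E$, whenever $D'$ is obtained from $D$ by replacing one row.

In our negative results $\mathcal A$ also receives a public graph $G$, and privacy is required for each fixed $G$. In our positive results it receives only $D$.

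**Definition 2.2.** *(Relative Error)* Let $m_e(D)$ be the fraction of rows of $D$ that contain the set $e$. We say that $\widehat D$ has *relative error at most $\alpha$* if, for $j=1$ and $j=2$,
$$\sum_{|e|=j}\bigl|m_e(\widehat D)-m_e(D)\bigr|\le\alpha\sum_{|e|=j}m_e(D).$$

If the rows of $D$ have size $\Theta(L)$, then additive error $d^{-2}$ on every two-way marginal implies relative error $O(1/L^2)$.

### 2.2. *Random Cliques*

**Definition 2.3.** *(Clique Ensemble)* For $x\in(0,2)$ and $n=n(d)$, the ensemble $\mathcal D(x,n)$ draws $G\sim G(d,1/2)$ and then $n$ independent uniform cliques $I_1,\dots,I_n$ of $G$, each of size $k=\lfloor xL\rfloor$. If $G$ has no $k$-clique, all rows are empty.

Let $Z_q$ be the number of $q$-cliques in $G$, so that $\mathbb EZ_q=\binom dq2^{-\binom q2}$. Call $G$ *typical* if $|Z_k-\mathbb EZ_k|\le\frac12\mathbb EZ_k$. We need the following standard second moment estimates.

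**Lemma 2.4.** *Fix $x\in(0,2)$ and put $a=(2-x)/4$. Let $q\le xL$ and $j\ge1$.*

1. *If $J$ is the size of the intersection of two independent uniform $q$-subsets of $[d]$, then $\mathbb E\bigl[2^{\binom J2}\mathbf 1_{J\ge j}\bigr]\le2d^{-aj}$ and $\mathbb E\,2^{\binom J2}\le1+2d^{-a}$.*
2. *$\Pr\bigl[|Z_q-\mathbb EZ_q|>\frac12\mathbb EZ_q\bigr]\le8d^{-a}$.*
3. *$\Pr[G\text{ is typical and }|I_1\cap I_2|\ge j]\le8d^{-aj}$.*

*Proof.* For $1\le i\le q$ we have
$$\Pr[J=i]\,2^{\binom i2}\le(q^2/d)^i\,d^{xi/2}\le d^{-ai}.$$
Summing over $i$ gives Part 1. The expected number of ordered pairs of $q$-cliques sharing exactly $i$ vertices is $(\mathbb EZ_q)^2\Pr[J=i]2^{\binom i2}$. Part 2 now follows from Chebyshev's inequality. Part 3 follows because a typical graph has at least $(\mathbb EZ_k)^2/4$ ordered pairs of $k$-cliques. □

### 2.3. *Hardness of Sanitizing*

The definitions in [9,22] allow the attacker to decode the output in an arbitrary efficient way. We ask for the real rows to be visible in it.

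**Definition 2.5.** *(Forced Copying)* The ensemble $\mathcal D(x,n)$ *forces $(\alpha,\xi)$-copying* if, for every feasible sanitizer $\mathcal A$, the following event has probability $o(1)$: the output $\mathcal A(G,D)$ has relative error at most $\alpha$, and more than a $\xi$ fraction of its rows $Y$ satisfy $\min_i|Y\triangle I_i|>\xi k$.

**Claim 2.6.** *Let $n$ be a polynomial, and suppose that $\mathcal D(x,n)$ forces $(\alpha,1/5)$-copying. Then a feasible $(\varepsilon,\delta)$-differentially private sanitizer with $\varepsilon=O(\Lambda)$ has relative error at most $\alpha$ with probability at most $n\delta+o(1)$.*

*Proof.* Say that an output *exposes* $I$ if one of its rows is within distance $k/5$ of $I$. Let $\chi(G)=\Pr[\,|I_1\cap I_2|\ge4k/5\mid G\,]$. Two $k$-sets within distance $k/5$ of the same row share at least $4k/5$ vertices. So any fixed row is within distance $k/5$ of a random $k$-clique with probability at most $\sqrt{\chi(G)}$.

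If we replace $I_i$ by the empty row, the output is independent of $I_i$ given $G$, and it has at most $2^{O(\Lambda)}$ rows. By privacy, Jensen's inequality and Lemma 2.4,
$$\Pr[G\text{ typical},\ \mathcal A(G,D)\text{ exposes }I_i]\le e^\varepsilon2^{O(\Lambda)}\sqrt{8d^{-4ak/5}}+\delta=2^{-\Omega(L^2)}+\delta.$$
Sum over $i$. Except with probability $o(1)$, the graph is typical and an accurate output exposes some row. □

## 3. Relationship with Karp's Problem

### 3.1. *Hard-to-Find Cliques*

A *$\beta$-clique* in a graph on $d$ vertices is a set in which every vertex is nonadjacent to at most $\beta\log d$ of the others. A $0$-clique is an ordinary clique.

**Definition 3.1.** *(Assumption $\mathsf K(z,\beta)$)* Let $1<z<2$ and $0\le\beta\le1$. The assumption $\mathsf K(z,\beta)$ states that, for every $C$ and all sufficiently large $d$, no circuit of size $2^{C\Lambda}$ finds a $\beta$-clique of size $\lceil zL\rceil$ in $G(d,1/2)$ with probability at least $1/2$.

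Theorem 1.1 assumes $\mathsf K(z,0)$. The version with $\beta>0$ is intended for small $\beta$, and is used only to obtain constant error. As evidence for $\mathsf K(z,0)$, polynomials of degree $o(L^2)$ are known to fail at finding large cliques [13,23].

The announced refutation of the Exponential Time Hypothesis [20] is a reason not to assume that exhaustive search is optimal, and we do not assume it. A solution here has $N=\Theta(L^2)$ bits, and $\mathsf K(z,0)$ excludes only circuits of size $2^{O(N^{2/3})}$.

### 3.2. *Hints*

We will need the reduction for side information more general than random cliques.

**Definition 3.2.** *(Hint)* A *hint of width $k$* on $[d]$ is a finite list of entries $(T,\lambda)$, where $T\subseteq[d]$ has size at most $k$ and $\lambda$ is a string. The last entry has $T=\emptyset$. A graph $G$ *selects* the first entry for which $T$ is a clique of $G$. We call $\lambda$ the *value* of the hint on $G$, and $T$ its *trace*.

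The list may be arbitrarily long. A uniformly random $k$-clique is both the value and the trace of a random hint: list the entries $(I,I)$ for all $k$-sets $I$ in uniformly random order, and end with $(\emptyset,\emptyset)$. So Theorem 1.3 follows from the next theorem, after fixing the orders and the circuit's coins by averaging.

**Theorem 3.3.** *For all constants $x\in(0,2)$ and $C\ge1$ there is $C'$ with the following property. Let $q\le xL$ and $\beta\ge0$. Fix $n\le d^C$ hints of width at most $CL$, and a deterministic circuit $\mathcal F$ of size at most $2^{C\Lambda}$ that receives a graph $G$ and the values of the hints on $G$.*

*Suppose that with probability $\rho\ge2^{-C\Lambda}$ over $G\sim G(d,1/2)$, the circuit outputs a $\beta$-clique $Q$ of size $q$ that shares at most $CL^{2/3}$ vertices with each trace. Then a circuit of size $2^{C'\Lambda}$, with no hints, finds a $\beta$-clique of size $q$ in $G(d,1/2)$ with probability $1-o(1)$.*

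The proof relies on the fact that a list of short conjunctions has few entries that matter.

**Lemma 3.4.** *Let $A_1,A_2,\dots$ be a finite list of subsets of a finite set, each of size at most $w$. Let $p_j$ be the probability that $A_j$ is the first one contained in a uniformly random subset. Then $\sum_j\sqrt{p_j}\le4^w$. Consequently, for every $\tau>0$,*
$$\sum_{j:\,p_j<\tau}p_j\le4^w\sqrt\tau.$$

*Proof.* Write $\Pr_r$ for the distribution of a subset $X$ that includes each element independently with probability $r$. Let $\mathcal N_j$ be the event that $X\cup A_j$ contains no $A_i$ with $i<j$. This event is closed under taking subsets of $X$, and it does not depend on $X\cap A_j$.

Take $r=1-2^{-1/2}>1/4$. The union of two independent samples from $\Pr_r$ is uniform, and if the union lies in $\mathcal N_j$ then both samples do. Hence
$$p_j\le\Pr\nolimits_{1/2}[\mathcal N_j]\le\Pr\nolimits_r[\mathcal N_j]^2.$$
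Under $\Pr_r$, the set $A_j$ comes first with probability $r^{|A_j|}\Pr_r[\mathcal N_j]\ge4^{-w}\sqrt{p_j}$. These probabilities sum to at most $1$. □

### 3.3. *Removing the Hints*

*Proof of Theorem 3.3.* We first symmetrize. Choose a uniform permutation $\sigma$ of $[d]$, run the hints and $\mathcal F$ on $\sigma(G)$, and map the output and the traces back by $\sigma^{-1}$. For each $\sigma$ this is again a circuit with hints. Let $\mathsf{Win}$ be the event in the hypothesis. It still has probability $\rho$. Since $\sigma(G)$ is independent of $\sigma$, the set $Q$ is uniformly distributed given $\mathsf{Win}$.

Set
$$\theta=2^{-\lceil3CL^{1/3}\rceil},\qquad s=(C+1)L^{2/3},\qquad\mu=\rho\theta^q,\qquad\sqrt\tau=\mu\,4^{-s^2}d^{-C-1}.$$
Both $1/\mu$ and $1/\tau$ are $2^{O(\Lambda)}$. Our circuit will repeat the following trial on its input $H$.

> **Trial$(H)$:**
>
> 1. Choose $\sigma$. Choose $S\subseteq[d]$ by including each vertex independently with probability $\theta$.
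> 2. Let $G$ agree with $H$ on the pairs inside $S$. Toss a fair coin for every other pair.
> 3. From each hint, delete the entries whose set $T$ has more than $s$ vertices in $S$ or contains a pair that the coins made a non-edge. Call the result the *restricted list*.
> 4. From each restricted list, keep the last entry and the entries that are selected with probability at least $\tau$ when the graph on $S$ is uniform. Call the result the *short list*.
> 5. Run $\mathcal F$ on $G$ and the values of the short lists. If its output is a $q$-subset of $S$ and a $\beta$-clique of $H$, return it.

The short lists do not depend on $H$, and each has at most $1+1/\tau$ entries. So once the random choices are fixed, the trial is a circuit of size $2^{O(\Lambda)}$.

Let $H\sim G(d,1/2)$. Then $G$, $\sigma$ and $S$ are independent, and $G\sim G(d,1/2)$. Given all three, $H$ is uniform on the pairs not inside $S$. In what follows, $\mathsf{Win}$, $Q$ and the traces refer to the execution on $G$ with the *full* lists. Let $E$ be the event that $\mathsf{Win}$ holds and $Q\subseteq S$. Then $\Pr[E]=\mu$.

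**Claim 3.5.** *Given $E$, with probability at least $1-2/d$ every short list selects the same entry as the corresponding full list.*

*Proof.* Given $E$, $G$ and $\sigma$, each vertex outside $Q$ lies in $S$ independently with probability $\theta$. So a given trace has at least $L^{2/3}$ vertices in $S\setminus Q$ with probability at most
$$2^{CL}\theta^{L^{2/3}}\le d^{-2C}.$$
Hence, except with probability $1/d$, every trace has at most $s$ vertices in $S$. In that case the restricted lists select the same entries as the full lists.

Now fix $\sigma$, $S$ and the coins, without conditioning on $E$. Each entry of a restricted list asks for at most $s^2$ edges inside $S$. By Lemma 3.4, the probability that some restricted list selects an entry discarded in Step 4 is at most $n4^{s^2}\sqrt\tau\le\mu/d$. Given $E$, this probability is therefore at most $1/d$. □

Let $H^*$ agree with $G$ on the pairs inside $Q$, and be uniform and independent elsewhere.

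**Claim 3.6.** *There is $\zeta=2^{-\Omega(L^{1/3})}$ such that, given $E$, the pair $(H,Q)$ is $\zeta$-close to $(H^*,Q)$, and $H^*$ is $\zeta$-close to $G(d,1/2)$.*

*Proof.* The pair $(G,Q)$ has the same distribution given $E$ as given $\mathsf{Win}$. Define the *deficiency* of a random bit string as its length minus its Shannon entropy $\mathrm{Ent}$. Given $\mathsf{Win}$, the graph $G$ has deficiency at most $\log(1/\rho)$.

Condition further on $Q$ and $G[Q]$, and let $X$ be the string of the remaining edge indicators of $G$. Since $Q$ takes at most $d^q$ values, the chain rule shows that the deficiency of $X$ is, on average, at most $\log(1/\rho)+qL=O(L^2)$.

We argue as in Shearer's lemma [6]. For any set $R$ of coordinates, the deficiency of $X_R$ is at most
$$\sum_{e\in R}\bigl(1-\mathrm{Ent}(X_e\mid X_{<e})\bigr).$$
The terms are nonnegative, and their sum over all coordinates is the deficiency of $X$. Let $R$ consist of the coordinates that are pairs inside $S$. This set is independent of $X$ and contains each coordinate with probability at most $\theta$. So $X_R$ has expected deficiency $O(\theta L^2)$.

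The graph $H$ consists of $G[Q]$, $X_R$ and uniform bits. By the inequalities of Pinsker and Jensen, $(H,Q)$ is $O(\sqrt\theta L)$-close to $(H^*,Q)$.

For the second assertion, let $g_Q$ be the density of $G[Q]$ given $E$ and $Q$, relative to the uniform distribution. The density of $H^*$ is the average of $g_Q$ over a uniform $Q$. Suppose $|Q\cap Q'|=J$. Averaging over the pairs not inside $Q\cap Q'$ turns $g_Qg_{Q'}$ into a product of two densities on $\binom J2$ bits. Each has mean $1$ and is at most $2^{\binom J2}$, so $\mathbb E[g_Qg_{Q'}]\le2^{\binom J2}$. By Lemma 2.4, the density of $H^*$ has variance at most $2d^{-a}$. Thus $H^*$ is $d^{-a/2}$-close to uniform. □

Let $E^*$ be the event that $E$ holds and all short lists select the correct entries. On $E^*$ the trial succeeds. By the two claims, $\Pr[E^*]\ge\mu/2$, and the distribution of $H$ given $E^*$ is $o(1)$-close to uniform. The density of this distribution is $\Pr[E^*\mid H]/\Pr[E^*]$. Therefore
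$$\Pr[E^*\mid H]\ge\mu/4\quad\text{for a }1-o(1)\text{ fraction of graphs }H.\tag{1}$$
Run $\lceil d/\mu\rceil$ independent trials and return the first success. This finds a $\beta$-clique of size $q$ with probability $1-o(1)$. Fixing the random choices by averaging gives a circuit of size $2^{O(\Lambda)}$. □

## 4. Hard-to-Sanitize Distributions from Random Graphs

We first show that random cliques have the property for which [9,22] use signatures. We then show that accurate synthetic data consist mostly of large near-cliques.

### 4.1. *Random Cliques Are Unforgeable*

Theorem 3.3 says that an efficiently found clique must noticeably overlap some row. In fact it must lie almost entirely inside one row.

**Theorem 4.1.** *Assume $\mathsf K(z,\beta)$. Let $z<y<x<2$ and $0<\gamma\le1/10$. There is $c_0\in(0,1]$ such that the following holds with $\beta'=c_0\beta$, for every polynomial $n$ and every feasible circuit $\mathcal F$. For $(G,D)\sim\mathcal D(x,n)$, the probability that $\mathcal F(G,D)$ is a $\beta'$-clique $Q$ of size $\lceil yL\rceil$ satisfying*
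$$|Q\setminus I_i|>3\gamma L\quad\text{for all }i$$
*is $o(1)$.*

*Proof.* Call such a set $Q$ a *forgery*. Put $\kappa=(y-z)/4$. Choose $c_0\le\gamma/16$ so small that a set of at most $2L$ elements has at most $d^\kappa$ subsets of size at most $c_0L$.

Call an outcome *regular* if $G$ is typical and every two rows share fewer than $L^{1/4}$ vertices. By Lemma 2.4, the outcome is regular with probability $1-o(1)$.

Given a forgery $Q$, start with $B=\emptyset$. While some row $I_i$ contains more than $L^{2/3}$ vertices of $Q\setminus B$, add those vertices to $B$ and call that row *special*. This process ends with $m\le2L^{1/3}$ special rows. If $U$ is their union, then $B=Q\cap U$, and
$$|(Q\setminus U)\cap I_i|\le L^{2/3}\quad\text{for all }i.\tag{2}$$
The *type* of the forgery records the indices of the special rows and the positions, within each sorted special row, of the vertices added to $B$. There are at most $(n2^k)^{O(L^{1/3})}=2^{O(\Lambda)}$ types.

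Fix a type. In any outcome it determines special rows, their union $U$, and a set $B\subseteq U$ with $|B|\le2L$. Let $W$ be the set of vertices outside $U$ that have at most $\beta'L$ non-neighbors in $B$, and let
$$\ell=\bigl\lceil\max\{d^\gamma,\ 2d^{1+\kappa}2^{-|B|}\}\bigr\rceil.$$
Call a pair of vertices *free* if no special row contains both. Consider three events.

- $E_1$: $|W|>\ell$.
- $E_2$: $B$ contains at least $\gamma L^2/4$ free pairs, and at most a quarter of its free pairs are non-edges.
- $E_3$: $|W|\le\ell$, and the output $Q$ is a $\beta'$-clique that satisfies (2), with $Q\setminus U\subseteq W$ and $|Q\setminus U|\ge z\log\ell$.

**Claim 4.2.** *A regular outcome with a forgery of the fixed type lies in $E_1\cup E_2\cup E_3$.*

*Proof.* Suppose that neither $E_1$ nor $E_3$ holds. Since $Q$ is a $\beta'$-clique containing $B$, we have $Q\setminus U\subseteq W$. So, with $b=|B|$,
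$$yL-b\le|Q\setminus U|<z\log\ell.$$
If the second term attained the maximum defining $\ell$, we would get
$$(y-z-z\kappa)L+(z-1)b<4.$$
This is false for large $d$, since $y-z-z\kappa>0$ and $z>1$. Hence $\ell=\lceil d^\gamma\rceil$. It follows that $|Q\setminus B|\le2\gamma L$ and $b\ge0.8L$.

Since $Q$ is a forgery, $B$ has more than $\gamma L$ vertices outside each row. By regularity, at most $m^2L^{1/4}=o(L)$ vertices belong to two special rows. So at least $L/2$ vertices of $B$ belong to exactly one special row, and each of them lies in more than $\gamma L$ free pairs within $B$. This gives at least $\gamma L^2/4$ free pairs. Finally, $B$ contains at most $\beta'L^2\le\gamma L^2/16$ non-edges. Thus $E_2$ holds. □

We bound the three events in a simpler experiment.

> **Planted experiment for the fixed type:** Choose the special rows as independent uniform $k$-sets. Draw $G\sim G(d,1/2)$ and make each special row a clique. Draw the other rows as independent uniform $k$-cliques of the resulting graph, and run $\mathcal F$.

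Consider a regular outcome, and let $N$ be the number of pairs covered by its special rows. Then $N\ge m\binom k2-m^2L^{1/2}$. The ratio of the outcome's real probability to its planted probability is
$$\left(\frac{\binom dk}{Z_k}\right)^m2^{-N}\le2^{\,m+m\binom k2-N}\le2^{\,m+m^2L^{1/2}}=2^{O(\Lambda)}.\tag{3}$$

**Claim 4.3.** *In the planted experiment, $\Pr[E_1\cup E_2\cup E_3]\le2^{-\omega(\Lambda)}$, uniformly over types.*

*Proof.* Condition on the special rows, which fixes $U$, $B$ and $\ell$. The free pairs are then independent fair coins. Each vertex outside $U$ joins $W$ independently with probability at most $d^\kappa2^{-|B|}$, so $\mathbb E|W|\le\ell/2$. Chernoff bounds give
$$\Pr[E_1]\le e^{-d^\gamma/6},\qquad\Pr[E_2]\le2^{-\Omega(L^2)}.$$

Suppose that for some constant $C$ and infinitely many $d$, some type has $\Pr[E_3]\ge2^{-C\Lambda}$. Generate each non-special row as the first clique in an independent random ordering of the $k$-sets.

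Reveal the special rows, the orderings, the coins of $\mathcal F$, and the pairs that meet $U$. These determine $W$. Then reveal all remaining pairs that are not inside $W$. The graph $G[W]$ is still uniform. By averaging, we can fix everything revealed so that $E_3$ still has probability at least $2^{-C\Lambda}$. In particular, $|W|\le\ell$.

Each non-special row is now the value of a hint on $W$. To construct the hint, go through the row's ordering, skip every set $I$ that contains a revealed non-edge, and list $(I\cap W,I)$ for the others. End the list with $(\emptyset,\emptyset)$.

Pad $W$ to $\ell$ vertices, ignoring the edges at the new vertices. Let $\mathcal F'$ run $\mathcal F$ with the fixed data hardwired, and output the first $\lceil z\log\ell\rceil$ vertices of $Q\setminus U$. On $E_3$ this output is a $\beta$-clique of the $\ell$-vertex graph, because $\beta'L\le\beta\gamma L\le\beta\log\ell$. By (2), it shares at most $L^{2/3}$ vertices with each trace.

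Since $d^\gamma\le\ell\le d^2$, Theorem 3.3 applies on $\ell$ vertices, with constants independent of $d$ and of the type. It yields feasible circuits for infinitely many $\ell$, contradicting $\mathsf K(z,\beta)$. □

By the two claims, (3), and a union bound over types, a regular outcome with a forgery has probability at most $2^{O(\Lambda)-\omega(\Lambda)}=o(1)$. □

### 4.2. *Main Hardness Result*

The next lemma does the work that PCP decoding does in [22]. For a row $Y$ and an integer $r\ge0$, let $Y^\circ$ be the set of vertices of $Y$ that have at most $r$ non-neighbors among the other vertices of $Y$.

**Lemma 4.4.** *Let $D$ consist of $k$-cliques of $G$, and let $0<\eta<1$ and $r<k$. Suppose that $\widehat D$ has relative error at most $\alpha\le\eta^3(r+1)/(4k)$. Then at least a $1-\eta$ fraction of its rows satisfy $|Y|\le(1+\eta)k$ and $|Y^\circ|\ge(1-2\eta)k$.*

*Proof.* Let $Y$ be a uniformly random row of $\widehat D$. Accuracy gives $\bigl|\mathbb E|Y|-k\bigr|\le\alpha k$ and $\mathbb E\binom{|Y|}2\le(1+\alpha)\binom k2$. Hence $\mathbb E|Y|^2\le(1+\alpha)k^2$, and
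$$\mathbb E(|Y|-k)^2\le3\alpha k^2.$$
So $\bigl||Y|-k\bigr|>\eta k$ with probability at most $3\eta/4$.

Every non-edge $e$ has $m_e(D)=0$. Thus $Y$ contains at most $\alpha\binom k2$ non-edges in expectation, and $\mathbb E|Y\setminus Y^\circ|\le\alpha k^2/(r+1)$. So $|Y\setminus Y^\circ|>\eta k$ with probability at most $\eta/4$. □

**Theorem 4.5.** *Assume $\mathsf K(z,\beta)$, and let $z<x<2$ and $\xi>0$. There is $c>0$ such that, for every polynomial $n$, the ensemble $\mathcal D(x,n)$ forces $\bigl(c(\beta+1/L),\,\xi\bigr)$-copying.*

*Proof.* Choose $0<\eta\le\min\{\xi/13,1/10\}$ so small that $y=(1-3\eta)x$ exceeds $z$. Take $c_0$ and $\beta'$ from Theorem 4.1 with $\gamma=\eta$. Put
$$q=\lceil yL\rceil,\qquad r=\lfloor\beta'L\rfloor,\qquad c=c_0\eta^3/16.$$
Since $r+1\ge(1+\beta'L)/2$ and $k\le2L$, Lemma 4.4 applies with $\alpha=c(\beta+1/L)$.

Given a feasible sanitizer $\mathcal A$, define the following feasible circuit.

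> **Forger $\mathcal F(G,D)$:** Run $\mathcal A(G,D)$. For each output row $Y$ with $|Y^\circ|\ge q$, let $Q_Y$ consist of the first $q$ vertices of $Y^\circ$. Return any $Q_Y$ that has more than $3\eta L$ vertices outside every row of $D$, if there is one.

Every $Q_Y$ is a $\beta'$-clique. By Theorem 4.1 and Lemma 2.4, with probability $1-o(1)$ the forger returns nothing and $G$ is typical. Suppose that this happens, and that the output of $\mathcal A$ has relative error at most $\alpha$.

Each row $Y$ provided by Lemma 4.4 has $|Y^\circ|\ge(1-2\eta)k\ge q$. So some row $I_i$ contains at least $q-3\eta L$ vertices of $Y$. Using $q\ge(1-3\eta)k$ and $L\le k$, we obtain
$$|Y\triangle I_i|\le(1+\eta)k+k-2(q-3\eta L)\le13\eta k\le\xi k.$$
These rows make up at least a $1-\eta\ge1-\xi$ fraction of the output. □

Theorem 1.1 is the case $\beta=0$, together with Claim 2.6.

## 5. Positive Results

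Our sanitizer learns $G$ privately and then samples new cliques from it.

**Theorem 5.1.** *Fix $x\in(0,2)$ and $\varepsilon>0$, and let $n$ be a sufficiently large polynomial. In each of the following cases there is an $(\varepsilon,0)$-differentially private sanitizer that receives only $D$ and has relative error $o(1/L)$ on $\mathcal D(x,n)$ with probability $1-o(1)$.*

1. *If $x<1$, the sanitizer runs in polynomial time.*
2. *If feasible circuits find a $k$-clique in $G(d,1/2)$ with probability at least $1/2$ for an infinite set of values of $d$, the sanitizer is feasible, and its guarantee holds along that set.*

This is the precise form of Theorem 1.2. We prove it after two lemmas.

### 5.1. *Learning the Graph*

**Lemma 5.2.** *There is $C_1=C_1(x)>0$ such that, with probability $1-o(1)$, every edge of $G$ lies in at least a $d^{-C_1}$ fraction of its $k$-cliques.*

*Proof.* Let $K=\lceil12/a\rceil$ and $\ell=\lfloor d/(5K)\rfloor$, with $a$ as in Lemma 2.4. Fix two vertices. Except with probability $e^{-\Omega(d)}$, their common neighborhood contains $K$ disjoint blocks of $\ell$ vertices. These blocks induce independent copies of $G(\ell,1/2)$.

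Apply Lemma 2.4 to each block, with $(x+2)/2$ in place of $x$. Except with probability $d^{-a/4}$, the block has at least $\frac12\binom\ell{k-2}2^{-\binom{k-2}2}$ cliques of size $k-2$. So all $K$ blocks fail with probability at most $d^{-3}$.

Take a union bound over pairs, and assume that $G$ is typical. Then the fraction of $k$-cliques containing any given edge is at least
$$\frac13\binom\ell{k-2}\Big/\binom dk\ge\frac13d^{-2}(6K)^{-k}=d^{-O(1)}.\qquad\square$$

### 5.2. *Sampling Cliques*

**Lemma 5.3.** *In each case of Theorem 5.1 there is a sampler, of the stated complexity, with the following property. For a $1-o(1)$ fraction of graphs, its output is $o(1/L)$-close to a uniform $k$-clique of the input graph. It outputs the empty set when it fails.*

*Proof.* Suppose first that $x<1$, and put $\nu=d^{-(1-x)/3}$. By a Chernoff bound and a union bound over $d^{O(L)}$ sets, with probability $1-o(1)$ every set of $j\le k$ vertices has $(1\pm\nu)d2^{-j}$ common neighbors. Build a clique by repeatedly adding a uniformly random common neighbor. All ordered $k$-cliques then have the same probability up to a factor $1+O(k\nu)$, and $k\nu=o(1/L)$.

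In the second case, fix the coins of the clique finder, and use the trial of Section 3.3 with $q=k$, $\beta=0$ and no hints. The trial needs no precomputed lists, so it can be run with fresh randomness. It returns a clique exactly when $E$ occurs.

Here $(H^*,Q)$ is a random graph together with a uniformly placed planted clique. So, given $H^*$, the set $Q$ is a uniform $k$-clique of $H^*$. By Claim 3.6, given $E$, the pair $(H,Q)$ is $\zeta$-close to this pair, and both graphs are $2\zeta$-close to uniform.

Hence, on average over a uniform $H$, the distribution of $Q$ given $H$ and $E$ is $O(\zeta)$-close to a uniform $k$-clique of $H$. By Markov's inequality it is $\sqrt\zeta$-close for a $1-o(1)$ fraction of graphs, and $\sqrt\zeta=o(1/L)$. The sampler returns the first success among $\lceil d/\mu\rceil$ trials. By (1), for a $1-o(1)$ fraction of graphs it fails with probability $e^{-\Omega(d)}$. □

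*Proof of Theorem 5.1.* Let $n\ge d^{2C_1+7}$.

> **Sanitizer $\mathcal A(D)$:** Add independent Laplace noise of scale $d^2/(\varepsilon n)$ to $m_e(D)$ for every pair $e$. Let $\widehat G$ consist of the pairs whose noisy value exceeds $d^{-C_1}/2$. Run the sampler of Lemma 5.3 on $\widehat G$ independently $d^7$ times, and output the resulting rows.

Replacing one row changes the vector $(m_e(D))_{|e|=2}$ by at most $d^2/n$ in $\ell_1$ norm. So the noisy values are $(\varepsilon,0)$-differentially private [8], and the output depends on $D$ only through them.

By Lemma 5.2, Hoeffding's inequality and the Laplace tail bound, $\widehat G=G$ with probability $1-o(1)$. By Hoeffding's inequality again, with probability $1-o(1)$ the frequency of every vertex and pair, in both $D$ and $\widehat D$, is within $d^{-3}$ of its probability under the corresponding row distribution.

By Lemma 5.3, the two row distributions are $o(1/L)$-close, and both are supported on sets of size at most $k$. So for $j=1,2$ the total error on $j$-sets is at most $o(1/L)\binom kj+2/d$. □

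Combining the two directions locates the threshold. Let $z^*$ be the infimum of the $z\in(1,2)$ for which $\mathsf K(z,0)$ holds, and let $z^*=2$ if there is no such $z$.

**Corollary 5.4.** *If $z^*<x<2$, there is $c>0$ such that, for every polynomial $n$, every feasible $(O(1),o(1/n))$-differentially private sanitizer has relative error greater than $c/L$ on $\mathcal D(x,n)$ with probability $1-o(1)$.*

*If $0<x<z^*$ and $n$ is a sufficiently large polynomial, then along an infinite set of values of $d$, a feasible $(1,0)$-differentially private sanitizer has relative error $o(1/L)$ with probability $1-o(1)$.*

*Proof.* In the first case, $\mathsf K(z,0)$ holds for some $z<x$, so Theorem 4.5 and Claim 2.6 apply. In the second case, either $x<1$ or $\mathsf K(z,0)$ fails for some $z>x$, so Theorem 5.1 applies. □
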